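\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{microtype,booktabs,tabularx,array}
\usepackage{hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vhat}{\widehat v}
\newcommand{\what}{\widehat\omega}
\newcommand{\Abar}{\overline A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\numberwithin{equation}{section}
\usepackage{etoolbox}
\AtEndEnvironment{proof}{\qed}
\begin{document}
\title{Optimal Loss for the Multiple-Choice Secretary Problem under Cutoff Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Optimal Loss under Cutoff Error}
\institute{}
\maketitle

\begin{abstract}
In the multiple-choice secretary problem with predictions, an algorithm
chooses up to $k$ candidates from a randomly ordered stream with the help of
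predicted values. Yuan, Cai, Gao, and Tang introduced the cutoff error
$\eta$, which measures how far true values cross the predicted selection
boundary, and proved competitive loss $O(\min\{k^{-1/2},\eta\})$. We show
that, for every $k$ and every $0<\eta<1$, the optimal worst-case loss is
$\Theta(\eta\min\{1,\,k^{-1/2}+\ln(1/\eta)/k\})$.
When $\ln(1/\eta)/\sqrt k\to\infty$, we also find the leading constant: the
loss is $(2+o(1))\,\eta\,\Phi(\ln(1/\eta)/k)$, where $\Phi$ is the inverse
of the Shannon capacity of the Z-channel, capped at one. The lower bounds
hold for randomized algorithms that know $\eta$ and all predictions. They are
matched by one deterministic algorithm that is given only the identities of
the predicted top $k$ candidates.
\end{abstract}

\section{Introduction}\label{sec:intro}

A prediction helps an online algorithm only if the algorithm can judge when
to overrule it. The multiple-choice secretary problem is a basic test of this
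judgment. Values are revealed in random order, each decision is final, and
at most $k$ candidates can be kept. The \emph{loss} of an algorithm is one
minus its competitive ratio. Without predictions, the optimal loss is
$\Theta(k^{-1/2})$~\cite{kleinberg2005,mahdian2026}.

Fujii and Yoshida~\cite{fujii2024} supplied the algorithm with a predicted
value for each candidate and obtained loss $O(\min\{\log k/\sqrt k,\eps\})$,
where $\eps$ is the largest relative error. Yuan, Cai, Gao, and
Tang~\cite{yuan2026} improved this to $\min\{32/\sqrt k,4\eps\}$. They also
replaced $\eps$ by the \emph{cutoff error} $\eta\le\eps$. Think of an
employer who has a shortlist of $k$ applicants and a predicted hiring bar.
The cutoff error counts only shortlisted applicants who fall below the bar
and other applicants who rise above it. It ignores, for instance, a
shortlisted applicant who is better than expected.

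Both algorithms hire exactly the shortlist when the error is below a
threshold. This can lose a fraction of about $2\eta$ of the optimum, however
large $k$ is. We ask how much of this loss is necessary.

\paragraph{Our result.}
Let $L(k,\eta)$ be the optimal worst-case loss over instances with cutoff
error at most $\eta$. For all $k\ge1$ and $0<\eta<1$, we prove
\[
L(k,\eta)=\Theta\left(\eta\,\min\left\{1,\ \frac1{\sqrt k}
+\frac{\ln(1/\eta)}{k}\right\}\right).
\]
Thus the minimum in the bound of Yuan et al.\ can be replaced by the product
$\eta/\sqrt k$ exactly when $\ln(1/\eta)=O(\sqrt k)$. At $\eta=k^{-1/2}$,
for example, the loss drops from order $k^{-1/2}$ to order $1/k$. Their
bound has the optimal order exactly when $\eta=\Omega(1)$ or
$\eta=e^{-\Omega(k)}$.

Throughout the range $\ln(1/\eta)/\sqrt k\to\infty$, we determine $L$ up to
a factor $1+o(1)$. It is $(2e+o(1))\eta\ln(1/\eta)/k$ as long as
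$\ln(1/\eta)=o(k)$. For $\eta=b^{-k}$ with fixed $b>1$ and $k\to\infty$,
hiring the shortlist is asymptotically optimal if and only if $b\ge2$; at
$b=5/4$, half of its loss can be avoided. Our algorithm needs neither $\eta$
nor any predicted value, and it has loss $O(k^{-1/2})$ on every instance.
Table~\ref{tab:comparison} summarizes the bounds. Since $\eta\le\eps$, the
upper bounds also hold with $\eps$ in place of $\eta$. We claim the lower
bounds only for the cutoff error.

\begin{table}[ht]
\centering\small
\setlength{\tabcolsep}{4pt}
\begin{tabularx}{\textwidth}{@{}p{0.23\textwidth}p{0.31\textwidth}X@{}}
\toprule
Work & Setting & Loss\\
\midrule
Kleinberg~\cite{kleinberg2005} & No predictions & $\Theta(k^{-1/2})$\\[3pt]
Fujii--Yoshida~\cite{fujii2024} & Maximum error $\eps$ &
$O(\min\{\log k/\sqrt k,\eps\})$\\[3pt]
Yuan et al.~\cite{yuan2026} & Cutoff error $\eta$ &
at most $\min\{32/\sqrt k,4\eta\}$\\
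\midrule
This paper & $\ln(1/\eta)=O(\sqrt k)$ & $\Theta(\eta/\sqrt k)$\\[3pt]
(optimal loss) & $\sqrt k\ll\ln(1/\eta)\ll k$ &
$(2e+o(1))\,\eta\ln(1/\eta)/k$\\[3pt]
 & $\eta=e^{-\rho k}$, $\rho>0$ fixed & $(2+o(1))\,\Phi(\rho)\,\eta$\\[3pt]
 & $\eta\le2^{-k}$, $\eta\to0$ & $(2+o(1))\,\eta$\\
\bottomrule
\end{tabularx}
\caption{Loss bounds for selecting $k$ candidates. The function $\Phi$ is
defined in Section~\ref{sec:guarantees}.}\label{tab:comparison}
\end{table}

\section{Problem and algorithm}\label{sec:model}

\subsection{Model and prediction error}

There are $n\ge k$ labeled candidates, with fixed values $v_i\ge0$ and
predictions $\vhat_i\ge0$. The predictions are public. Candidates appear in
uniformly random order, showing their labels and values, and each must be
accepted or rejected on the spot. The accepted set $A$ may have at most $k$
members. We write $v(S)=\sum_{i\in S}v_i$. The words \emph{better} and
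\emph{worse} refer to the order by value, with ties broken by label. Let $O$
consist of the best $k$ candidates, and let $\OPT=v(O)$. An algorithm has
loss at most $\ell$ on an instance if $\E[v(A)]\ge(1-\ell)\OPT$. We call
$\OPT-v(A)$ the \emph{regret}.

The \emph{shortlist} $P$ consists of the $k$ candidates with the largest
predictions. Its members are \emph{insiders}, and the other candidates are
\emph{outsiders}. Put $\tau=\min_{i\in P}\vhat_i$. Following Yuan et
al.~\cite{yuan2026}, an instance has \emph{cutoff error at most $\eta$} if
\begin{equation}\label{eq:cutoff}
\tau\le(1+\eta)v_i\quad(i\in P),\qquad
\tau\ge(1-\eta)v_i\quad(i\notin P).
\end{equation}
For $0<\eta<1$, let $L(k,\eta)$ be the infimum of the losses that a
randomized algorithm can guarantee on all such instances with capacity $k$
and any $n$. The algorithm may depend on $\eta$.

Our algorithm uses a quantity that does not involve $\tau$. The
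\emph{overlap} is
\[
\omega=\max\{1-v_i/v_u:\ i\in P,\ u\notin P,\ v_u>v_i\},
\]
with $\omega=0$ if there is no such pair. Always $\omega\le1$, and
\eqref{eq:cutoff} implies $\omega\le2\eta/(1+\eta)$. Pairing
$P\setminus O$ with $O\setminus P$ gives $v(P)\ge(1-\omega)\OPT$.

\subsection{Algorithm design}

Accepting an outsider borrows a slot from an insider who has not yet
arrived. The algorithm records such outsiders in a set $Q$ of \emph{debts},
and repays a debt by rejecting a worse insider. A statistical test decides
whether enough worse insiders are still to come.

For integers $0\le x\le j\le k$ and $0\le d<k-j$, let
\begin{equation}\label{eq:pi}
\pi(j,x,d)=\sum_{l=0}^{d}\binom{j}{x+d-l}\binom{k-j}{l}\bigg/\binom{k}{x+d}.
\end{equation}
This is the probability that at least $x$ of $x+d$ fixed insiders are among
the first $j$ insiders to arrive. Set $\pi(j,x,d)=1$ for $d\ge k-j$. The
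term $l=d$ shows that $\pi\ge2^{-k}$ always.

\newcounter{algorithm}
\refstepcounter{algorithm}\label{alg:borrow}
\begin{center}
\begin{minipage}{0.96\textwidth}
\hrule\vspace{6pt}
\textbf{Algorithm \thealgorithm. Borrow and Repay}\\
\textit{Input:} the shortlist $P$. Start with $Q=\varnothing$. Until $k$
candidates have been accepted, handle each arrival $i$ as follows.
\begin{enumerate}
\item Consider the candidates seen so far, including $i$. Let $j$ be the
number of insiders among them, $x$ the number of these insiders that are
worse than $i$, and $\what$ their overlap.
\item Call $i$ \emph{promising} if it is among the best $j$ candidates seen.
Call it \emph{endorsed} if it is promising and
$\pi(j,x,|Q|)\le\what/(k+1)^4$.
\item If $i$ is endorsed, accept it, and insert it into $Q$ if it is an
outsider.
\item If $i$ is an unendorsed outsider, reject it.
\item If $i$ is an unendorsed insider and some member of $Q$ is better than
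$i$, reject $i$ and delete the worst such member from $Q$. Accept every other
unendorsed insider.
\end{enumerate}
\vspace{2pt}\hrule
\end{minipage}
\end{center}

\subsection{Main guarantees}\label{sec:guarantees}

Define
\begin{equation}\label{eq:R}
R(\alpha)=\ln\left(1+\alpha(1-\alpha)^{(1-\alpha)/\alpha}\right),
\qquad 0<\alpha<1,
\end{equation}
with $R(0)=0$ and $R(1)=\ln2$. This is the capacity, in nats, of the
Z-channel that always transmits a zero correctly and transmits a one
correctly with probability $\alpha$. It is continuous and strictly
increasing (Lemma~\ref{lem:phi}). Let $\Phi(\rho)=R^{-1}(\rho)$ for
$0\le\rho\le\ln2$, and $\Phi(\rho)=1$ for $\rho>\ln2$.

\begin{theorem}\label{thm:main}
For all $k\ge1$ and $0<\eta<1$, with absolute implied constants,
\begin{equation}\label{eq:order}
L(k,\eta)=\Theta\left(\eta\,\min\left\{1,\ \frac1{\sqrt k}
+\frac{\ln(1/\eta)}k\right\}\right).
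\end{equation}
Along any sequence of pairs $(k,\eta)$ with $\ln(1/\eta)/\sqrt k\to\infty$,
\begin{equation}\label{eq:sharp}
L(k,\eta)=(2+o(1))\,\eta\,\Phi\left(\frac{\ln(1/\eta)}k\right).
\end{equation}
Algorithm~\ref{alg:borrow} attains both bounds.
\end{theorem}

We derive this from two nonasymptotic statements. Throughout, $C_\zeta$ and
$O_\zeta(\cdot)$ involve constants that depend only on $\zeta$.

\begin{theorem}\label{thm:lower}
Let $0<\eta<1$, $\gamma=2\eta/(1+\eta)$, and $\lambda=\ln(1/\gamma)$. Suppose
a randomized algorithm has loss at most $\ell$ on all instances with $n=2k$
and cutoff error at most $\eta$. Then, for every $0<\zeta<1$ and an absolute
constant $c>0$,
\begin{align}
\ell/\gamma&\ge(1-\zeta)\,\Phi(\lambda/k)-C_\zeta\ln^2(k+1)/k,
\label{eq:lowerphi}\\
\ell/\gamma&\ge1-(k+1)^2\,2^{k+1}\gamma,\label{eq:lowertiny}\\
\ell/\gamma&\ge c/\sqrt k.\label{eq:lowersqrt}
\end{align}
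\end{theorem}

\begin{theorem}\label{thm:upper}
Let $0<\gamma\le1$, $\lambda=\ln(1/\gamma)$, and $0<\zeta\le1$. On every
instance with overlap at most $\gamma$, Algorithm~\ref{alg:borrow} has loss
at most
\[
\gamma\left((1+\zeta)\,\Phi(\lambda/k)+\frac{C_\zeta}{\sqrt k}\right).
\]
If $\omega\le2^{-k}$, it selects $P$ in every order. In particular,
$v(A)=\OPT$ when $\omega=0$.
\end{theorem}

Taking $\gamma=1$ gives loss $O(k^{-1/2})$ for arbitrary predictions.

\section{Proof overview and entropy setup}\label{sec:setup}

A successful exchange with the shortlist gains $O(\eta\tau)$ when $\eta$ is
small. A failed exchange can cost much more, because~\eqref{eq:cutoff} puts
no upper bound on insiders and no lower bound on outsiders. An algorithm can
therefore afford failure with probability only about $\eta$, up to factors
polynomial in $k$.

Suppose that a fraction $\alpha$ of the first $tk$ insiders were worth
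replacing. If no replaceable insiders remain, this observation has
probability $\binom{tk}{\alpha tk}/\binom{k}{\alpha tk}$. Its minimum over
$t$ is about $e^{-kR(\alpha)}$. When $kR(\alpha)<\ln(1/\eta)$, the algorithm
never has enough evidence to borrow a slot, and it misses all $\alpha k$
exchanges. Section~\ref{sec:lower} turns this into a proof. The upper bound
has three steps:
\begin{enumerate}
\item Show that all debts are repaid with high probability.
\item Find an interval of time in which the test passes, and show that almost
all useful exchanges in that interval are made.
\item Integrate the number of missed candidates over value levels.
\end{enumerate}

\paragraph{Entropy estimates.}
Let $H$ be the binary entropy in nats, and put
\[
I(t;p,q)=H(tp+(1-t)q)-tH(p)-(1-t)H(q).
\]
By concavity of $H$, this function is nonnegative and concave in $t$. On the
region $p\ge q$, it is nondecreasing in $p$ and nonincreasing in $q$. We use
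the standard bounds~\cite{cover2006}
\begin{equation}\label{eq:types}
\frac{e^{aH(b/a)}}{a+1}\le\binom ab\le e^{aH(b/a)},
\qquad a\ge1,\quad 0\le b\le a.
\end{equation}

\begin{lemma}\label{lem:phi}
The following statements hold.
\begin{enumerate}
\item[(a)] $R(\alpha)=\max_t I(t;\alpha,0)$. The ratio $R(\alpha)/\alpha$ is
nondecreasing on $(0,1]$, with limit $1/e$ at zero.
\item[(b)] $\Phi$ is nondecreasing, and
$\min\{1,\rho\}\le\Phi(\rho)\le\min\{1,e\rho\}$. For $s\ge1$ and
$\rho'\ge0$, we have $\Phi(s\rho)\le s\Phi(\rho)$ and
$\Phi(\rho+\rho')\le\Phi(\rho)+e\rho'$.
\item[(c)] For each $\zeta>0$ there is $\xi\in(0,1/2)$ such that
$\max_tI(t;(1-\xi)\alpha,\xi\alpha)\ge R(\alpha)/(1+\zeta)$ for all
$\alpha\in(0,1]$.
\end{enumerate}
\end{lemma}
\begin{proof}
With $x=\alpha t$, we have $I(t;\alpha,0)=H(x)-xH(\alpha)/\alpha$. This
concave function of $x\in[0,1]$ vanishes at $0$ and $\alpha$, so its maximum
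lies in $[0,\alpha]$. The identity $\max_x(H(x)-sx)=\ln(1+e^{-s})$ now
gives~\eqref{eq:R}, from which the limit $1/e$ follows.

Put $h(u)=H(\alpha u)/\alpha+u\ln\alpha$. Then $h(0)=0$,
$h'(u)=\ln((1-\alpha u)/u)$, and
\begin{equation}\label{eq:h}
I(t;\alpha p,\alpha q)/\alpha=h(tp+(1-t)q)-th(p)-(1-t)h(q).
\end{equation}
In particular,
\[
\frac{I(t;\alpha,0)}{\alpha}
=t\int_0^1\ln\frac{1-\alpha tu}{t(1-\alpha u)}\,du
\]
is nondecreasing in $\alpha$. This proves (a). It follows that
$\alpha/e\le R(\alpha)\le\alpha\ln2$, and that $\Phi(\rho)/\rho$ is
nonincreasing and at most $e$. These facts give (b).

For (c), use $|h'(u)|\le\ln(1/u)+\ln(1/(1-u))$. Changing the argument of $h$
by at most $\xi$ therefore changes its value by at most $2\xi\ln(e/\xi)$.
By~\eqref{eq:h},
\[
|I(t;(1-\xi)\alpha,\xi\alpha)-I(t;\alpha,0)|
\le4\alpha\xi\ln(e/\xi)\le4e\,\xi\ln(e/\xi)\,R(\alpha).
\]
Any sufficiently small $\xi$ works.
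\end{proof}

\section{Lower bounds: leaving the shortlist}\label{sec:lower}

This section proves Theorem~\ref{thm:lower}. We may assume $\ell\le\gamma$,
taking $c\le1$. There are $k$ insiders with prediction $1-\eta$ and $k$
outsiders with prediction zero. Since $1-\gamma=(1-\eta)/(1+\eta)$,
condition~\eqref{eq:cutoff} says that every insider has value at least
$1-\gamma$ and every outsider has value at most $1$.

\subsection{The first deviation}

For $\gamma>1/2$, the right sides of~\eqref{eq:lowerphi}
and~\eqref{eq:lowertiny} are nonpositive if $C_\zeta$ is large enough. In
proving these two bounds, we therefore assume $\gamma\le1/2$. Write $K=k+1$.

The distribution $\cD(a,b)$ marks a uniformly random set of $a$ insiders
and, independently, a uniformly random set of $b$ outsiders. The values are
as follows.
\begin{center}
\setlength{\tabcolsep}{10pt}
\begin{tabular}{@{}lcc@{}}
\toprule
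 & Marked & Unmarked\\
\midrule
Insider & $1-\gamma$ & $1+1/k$\\
Outsider & $1$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
Every such instance satisfies~\eqref{eq:cutoff} and has $\OPT\le K$. Hence
the expected regret under each $\cD(a,b)$ is at most $\gamma K$.

A \emph{deviation} is the acceptance of an outsider or the rejection of an
insider. For $0\le x\le j\le k$, define two events.
\begin{itemize}
\item $E^+_{j,x}$: the first deviation accepts an outsider, at a time when
exactly $j$ insiders have arrived, of which $x$ are marked.
\item $E^-_{j,x}$: the first deviation rejects an insider, at a time when
exactly $j$ outsiders have arrived, of which $x$ are marked.
\end{itemize}

\begin{lemma}\label{lem:deviation}
For every $0\le m\le k$, under $\cD(m,m)$,
\[
\Prob(E^\pm_{j,x})\le\gamma K^2\binom kx\bigg/\binom jx.
\]
\end{lemma}
\begin{proof}
Suppose that $E^+_{j,x}$ occurs under $\cD(x,m)$. The remaining $k-j$
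insiders are all unmarked, and only $k-j-1$ slots remain. One of these
insiders is lost. Exchanging it for the accepted outsider would gain at least
$1/k$.

Suppose next that $E^-_{j,x}$ occurs under $\cD(m,x)$. All marked outsiders
and one insider have been rejected. Thus at most $k-1$ members of $A$ have
positive value, and adding the rejected insider to them would gain at least
$1-\gamma\ge1/2$.

In both cases the regret is at least $1/K$. By Markov's inequality, each
event has probability at most $\gamma K^2$ under the distribution just
considered.

Now fix a history that ends in $E^+_{j,x}$. Its pattern of marks on the $j$
observed insiders has probability $1/\binom kx$ under $\cD(x,m)$. Under
$\cD(m,m)$ it has probability at most $1/\binom jx$, because all patterns
with $x$ marks are equally likely. The arrival order, the outsiders' marks,
and the algorithm's decisions contribute the same factors under both
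distributions. Summing over histories proves the bound for $E^+_{j,x}$.
Exchanging the roles of insiders and outsiders in this comparison proves it
for $E^-_{j,x}$.
\end{proof}

Under $\cD(m,m)$, the optimum is a constant, and selecting $P$ has regret
$m\gamma$. Consequently,
\begin{equation}\label{eq:nodeviation}
\ell\cdot\OPT\ge m\gamma\,\Prob(\text{no deviation}).
\end{equation}

\begin{proof}[of~\eqref{eq:lowertiny}]
Take $m=k$, so that $\OPT=k$ and only events with $x=j$ can occur. By
Lemma~\ref{lem:deviation}, a deviation has probability at most
$2\gamma K^2\sum_j\binom kj=K^22^{k+1}\gamma$. Apply~\eqref{eq:nodeviation}.
\end{proof}

\begin{proof}[of~\eqref{eq:lowerphi}]
Put $s=\lceil3\ln K/\ln(1+\zeta)\rceil$ and
$\lambda'=\lambda-(s+7)\ln K$. If $\lambda'\le0$, then
$\Phi(\lambda/k)=O_\zeta(\ln^2K/k)$ and there is nothing to prove. Otherwise
set
\[
\alpha=\Phi(\lambda'/k),\qquad m=\lfloor\alpha k/(1+\zeta)\rfloor,
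\]
and work under $\cD(m,m)$. Note that $kR(\alpha)\le\lambda'$.

The number $X$ of marks among the first $j$ insiders is hypergeometric with
mean $\mu\le\alpha j/(1+\zeta)$. Since $\E\binom Xl\le\mu^l/l!$, we have
$\E[(1+\zeta)^X]\le e^{\zeta\mu}$. Using
$(1+\zeta)\ln(1+\zeta)\ge\zeta$ gives
\[
\Prob(X>\alpha j+s)\le e^{\zeta\mu}(1+\zeta)^{-(1+\zeta)\mu-s}\le K^{-3}.
\]
The same holds for outsiders. Thus the events $E^\pm_{j,x}$ with
$x>\alpha j+s$ have total probability at most $2/K^2$.

For $x\le\alpha j+s$, put $x_0=\max\{0,x-s\}\le\alpha j$. Each factor of
$\binom kx/\binom jx=\prod_{l<x}(k-l)/(j-l)$ is at most $K$. For $j\ge1$,
\eqref{eq:types} and Lemma~\ref{lem:phi}(a) therefore give
\[
\frac{\binom kx}{\binom jx}
\le K^s\frac{\binom k{x_0}}{\binom j{x_0}}
\le K^{s+1}e^{kI(j/k;\,x_0/j,\,0)}
\le K^{s+1}e^{kR(\alpha)}\le\frac1{\gamma K^6}.
\]
For $j=0$ the ratio is one, and the last two bounds still apply. By
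Lemma~\ref{lem:deviation}, these events, at most $2K^2$ in number, also have
total probability at most $2/K^2$.

A deviation thus has probability at most $4/K^2\le1/k$, and
\eqref{eq:nodeviation} yields
\[
\frac\ell\gamma\ge\frac m{k+1}\left(1-\frac1k\right)
\ge\frac\alpha{1+\zeta}-\frac3k.
\]
Finally, $\alpha\ge\Phi(\lambda/k)-e(s+7)\ln K/k$ by
Lemma~\ref{lem:phi}(b).
\end{proof}

\subsection{The square-root term}

The remaining bound rescales a three-value example of the kind used for the
problem without predictions~\cite{kleinberg2005,arlotto2019}.

\begin{proof}[of~\eqref{eq:lowersqrt}]
Independently give each of the $2k$ candidates the \emph{high} value $1$
with probability $1/2$, the \emph{middle} value $1-\gamma/2$ with
probability $1/(4\sqrt k)$, and the \emph{low} value $1-\gamma$ otherwise.
Then~\eqref{eq:cutoff} holds and $\OPT\le k$. Suppose the first $k$ arrivals
include $M$ middle candidates, of which $Y$ are accepted. If at least $k$
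candidates in total are high, the regret is at least $\gamma Y/2$. If at
most $k$ in total are not low, it is at least $\gamma(M-Y)/2$.

Let $k$ be large. By Chebyshev's inequality, with probability at least $1/2$,
the number of high candidates in the first half is within $\sqrt k$ of
$k/2$, and $\sqrt k/8\le M\le\sqrt k$. The values in the second half are
independent of this event and of $(M,Y)$. By the central limit theorem, there
is an absolute $c_0>0$ such that each of the following has probability at
least $c_0$: the second half has at least $k/2+\sqrt k$ high candidates; it
has at most $k/2-2\sqrt k$ candidates that are not low. Hence the expected
regret is at least $c_0\gamma\sqrt k/32$.

For each of the finitely many remaining $k$, use the same argument with a
first half that is all middle and a second half that is all high or all low.
These events have positive probabilities that do not depend on $\gamma$.
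\end{proof}

\section{Upper bound: borrowing slots}\label{sec:upper}

Fix an instance with overlap at most $\gamma\in(0,1]$. For the analysis, we
let Algorithm~\ref{alg:borrow} process every arrival without stopping at
capacity, and denote the set it accepts by $\Abar$. We generate the order
from independent uniform times $U_i\in[0,1]$. For an interval $J$, we write
$|J|$ for its length.

\subsection{Repaying the debts}

\begin{lemma}\label{lem:safe}
There is an event $\cG$ of probability at least $1-\gamma/k$ on which
$A=\Abar$, $|A|=k$, and some bijection maps each member of $A\setminus P$ to
a worse member of $P\setminus A$.
\end{lemma}
\begin{proof}
Consider the triples $(j,x,d)$ with $\pi(j,x,d)\le\gamma/(k+1)^4$. There are
at most $(k+1)^3$ of them. Let $\cG$ be the event that, for each such triple,
fewer than $x$ of the $x+d$ worst insiders are among the first $j$ insiders.
A union bound gives $\Prob(\cG)\ge1-\gamma/k$. Assume $\cG$.

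When $i$ is endorsed with $|Q|=d$, more than $d$ insiders worse than $i$ are
still to arrive. Otherwise there would be at most $x+d$ insiders worse than
$i$ in total. They would all be among the $x+d$ worst insiders, and $x$ of
them have arrived. Since $\what\le\gamma$, this contradicts $\cG$.

We maintain an assignment of distinct \emph{partners} to the members of $Q$,
in which the partner of $u$ is a future insider worse than $u$. If $i$ is
endorsed, some future insider worse than $i$ is unassigned. If $i$ is an
outsider, this insider becomes its partner. If $i$ is itself a partner, this
insider replaces it.

An unendorsed insider that is accepted is better than every member of $Q$, so
it is not a partner. Finally, suppose that an insider $i$ is rejected and
deletes $u_0$. If $i$ was the partner of some $u\ne u_0$, then $u$ is better
than $u_0$ by the choice of $u_0$. We give $u$ the former partner of $u_0$.

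At the end there are no future insiders, so $Q$ is empty. The deletions give
the required bijection for $\Abar$. Hence $|\Abar|=k$ and $A=\Abar$.
\end{proof}

\subsection{Counting missed exchanges}

Let $B$ be the set of promising candidates. For a fixed set $S$ of candidates
and an interval $J\subseteq[0,1]$, let $S_J$ be the set of members of $S$ that
arrive in $J$. Define
\[
\Delta(S)=\sup_J\bigl||S_J|-|S|\,|J|\bigr|.
\]
The Dvoretzky--Kiefer--Wolfowitz inequality~\cite{massart1990} states that
the empirical distribution function of $s$ independent uniform variables is
at uniform distance more than $x$ from the identity with probability at most
$2e^{-2sx^2}$. Integrating gives $\E[\Delta(S)]\le3\sqrt{|S|}$. Put
\begin{equation}\label{eq:Z}
m=|O\setminus P|=|P\setminus O|,\quad
W=\Delta(O\setminus P)+\Delta(P\setminus O),\quad
Z=|B\triangle O|+W.
\end{equation}
In every interval, the numbers of arrivals from $O\setminus P$ and from
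$P\setminus O$ differ by at most $W$.

\begin{lemma}\label{lem:promising}
We have $\E[Z]\le20\sqrt k$. A candidate of rank at most $k/2$ fails to be
promising with probability at most $6/\sqrt k$.
\end{lemma}
\begin{proof}
Let $i$ have rank $r<k$, and condition on $U_i=t$. Let $Y$ be the number of
earlier insiders minus the number of earlier candidates better than $i$. If
$Y\ge1$, then $i\in B$. The variable $Y$ is a sum of independent terms, with
mean at least $(k-r)t$ and variance at most $2kt$. By Chebyshev's inequality,
\begin{equation}\label{eq:chebyshev}
\Prob(i\notin B\mid U_i=t)\le\min\left\{1,\frac{2k}{(k-r)^2t}\right\}.
\end{equation}
For $r\le k/2$, this is at most $\sqrt{8/(kt)}$, whose integral is at most
$6/\sqrt k$. The sum of~\eqref{eq:chebyshev} over $r<k$ is at most
$2\sqrt{2k/t}$. Allowing one more for rank $k$ gives
$\E|O\setminus B|\le1+4\sqrt{2k}\le7\sqrt k$.

Condition on the set of the first $s$ arrivals, and suppose it contains $j$
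insiders. The $s$th arrival is uniform in this set, so it is promising with
probability $j/s$. Since $\E[j]=ks/n$, summing over $s$ gives $\E|B|=k$.
Therefore $\E|B\setminus O|=\E|O\setminus B|$. Adding $\E[W]\le6\sqrt k$
completes the proof.
\end{proof}

The next lemma is deterministic and does not depend on the statistical test.

\begin{lemma}\label{lem:queue}
Run steps 3--5 with any rule that endorses only promising candidates.
\begin{enumerate}
\item[(a)] At all times, $|Q|\le Z$.
\item[(b)] If every member of $O\cap B$ arriving in an interval $J$ is
endorsed, then $|\Abar\setminus O|\le m(1-|J|)+2Z$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Fix a time $t$. Let $s\le t$ be the last arrival time after which
$Q\cap O$ was empty, or zero if there is none, and put $J'=(s,t]$. A
candidate that is in $Q$ at time $s$, or enters during $J'$, is either an
outsider in $B\setminus O$ or a member of $(O\setminus P)_{J'}$. Every member
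of $(P\setminus O)_{J'}$ outside $B$ is unendorsed and finds a member of $O$
in $Q$, so it causes a deletion. Thus, at time $t$,
\[
|Q|\le|(O\setminus P)_{J'}|-|(P\setminus O)_{J'}|+|B\setminus O|\le Z.
\]

(b) The endorsed members of $\Abar\setminus O$ lie in $B\setminus O$. The
others are members of $P\setminus O$ accepted without endorsement. At most
$m(1-|J|)+\Delta(P\setminus O)$ of these arrive outside $J$.

If any of them arrives in $J$, let $t$ be the last such time and put
$J'=J\cap[0,t]$. By step 5, $Q\cap O$ is empty at time $t$. Hence every
member of $(O\setminus P)_{J'}\cap B$ was both inserted and deleted during
$J'$. These deletions were caused by distinct rejected insiders. Each of them
was unendorsed, so it lies in $P\setminus O$ or in $(O\setminus B)\cap P$.
Thus at least $|(O\setminus P)_{J'}|-|O\setminus B|$ members of
$(P\setminus O)_{J'}$ were rejected, and at most $W+|O\setminus B|$ were
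accepted. Adding the three counts proves (b).
\end{proof}

\subsection{When the test passes}

\begin{lemma}\label{lem:window}
Let $0<\zeta\le1$, $1\le a\le k$, $D\ge1$, and $0<\delta\le1$. There is a
possibly empty interval $J\subseteq[0,1]$, determined by these parameters and
$k$, with
\begin{equation}\label{eq:window}
a(1-|J|)\le(1+\zeta)\,k\,\Phi\left(\frac{\ln(1/\delta)}k\right)
+C_\zeta\bigl(D+\ln(k+1)\bigr)
\end{equation}
and the following property. Suppose that $S\subseteq P$, $|S|=a$, and
$\Delta(S),\Delta(P)\le D$. If a promising candidate better than all members
of $S$ arrives in $J$, with $|Q|\le D$ and $\what\ge\delta$, then it is
endorsed.
\end{lemma}
\begin{proof}
Put $\alpha=a/k$, take $\xi$ from Lemma~\ref{lem:phi}(c), and define
\[
f(t)=I(t;(1-\xi)\alpha,\xi\alpha),\quad
\rho=\frac{\ln(1/\delta)+6\ln(k+1)}k,\quad \rho'=(1+\zeta)\rho.
\]
The function $f$ is nonnegative and concave, with maximum at least
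$R(\alpha)/(1+\zeta)$. Hence $J_0=\{t\in[0,1]:f(t)\ge\rho\}$ is an interval
with $1-|J_0|\le\min\{1,\rho'/R(\alpha)\}$. It follows that
\[
\alpha(1-|J_0|)\le\Phi(\rho').
\]
This is immediate if $\alpha\le\Phi(\rho')$. Otherwise
$R(\Phi(\rho'))=\rho'$, and Lemma~\ref{lem:phi}(a) gives
$\alpha/R(\alpha)\le\Phi(\rho')/\rho'$. Obtain $J$ by removing length
$3D/(\xi a)$ from each end of $J_0$. Then~\eqref{eq:window} follows from
Lemma~\ref{lem:phi}(b).

Consider a candidate as in the statement, arriving at time $u\in J$ with
counts $j,x$ and $d=|Q|$. Put $t=j/k$. Since $|t-u|\le D/k\le D/(\xi a)$, we
have $t\in J_0$ and $\min\{t,1-t\}\ge2D/(\xi a)$. Therefore $0<j<k$ and
\[
x\ge au-D\ge at-2D\ge(1-\xi)\alpha j,\qquad
d\le D\le\xi\alpha(k-j).
\]
By~\eqref{eq:types} and the monotonicity of $I$, each nonzero term
of~\eqref{eq:pi} is at most
\[
(k+1)\exp\left(-kI\left(t;\frac{x+d-l}j,\frac l{k-j}\right)\right)
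\le(k+1)e^{-kf(t)}.
\]
Thus $\pi(j,x,d)\le(k+1)^2e^{-k\rho}=\delta/(k+1)^4$, and the test passes.
\end{proof}

\subsection{Candidates of large value}

A bound on the number of missed candidates is not enough when a few of them
carry most of the optimum. Let $y$ be the value of the candidate of rank
$\lceil k/2\rceil$, so that $y\le2\OPT/k$.

\begin{lemma}\label{lem:large}
If $v_i>2y$, then $\Prob(i\notin\Abar)=O(k^{-1/2})$.
\end{lemma}
\begin{proof}
The rank of $i$ is at most $k/2$. Let $S$ be the set of insiders of value at
most $y$; then $|S|\ge k/2$ and $i\notin S$.

Delete $i$ from the instance, taking $P\setminus\{i\}$ as the shortlist and
its size as the capacity. Let $Z'$ be the quantity in~\eqref{eq:Z} for this
smaller instance. Before time $U_i$, the two instances have the same promising
candidates. The original run up to that time is therefore the start of a run
on the smaller instance of the kind allowed in Lemma~\ref{lem:queue}. Hence
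$|Q|\le Z'$ when $i$ arrives.

Set $D=1+Z'+\Delta(S)+\Delta(P\setminus\{i\})$. This variable is independent
of $U_i$, is at least $\Delta(P)$, and has expectation $O(\sqrt k)$. Take $J$
from Lemma~\ref{lem:window} with $\zeta=1$, $a=|S|$, and $\delta=1/2$. Then
\[
\Prob(U_i\notin J)=\E[1-|J|]=O(k^{-1/2}).
\]
Suppose that $i$ is promising, arrives in $J$, and is preceded by a member of
$S$. If $i$ were rejected, it would be an outsider, or $Q$ would contain an
outsider better than $i$. Either way, an outsider of value above $2y$ has been
seen, so $\what\ge1/2$. But then $i$ is endorsed, a contradiction. By
Lemma~\ref{lem:promising},
\[
\Prob(i\notin\Abar)\le\frac6{\sqrt k}+\Prob(U_i\notin J)+\frac1{|S|+1}
=O(k^{-1/2}),
\]
as claimed.
\end{proof}

\section{Completing the main proof}\label{sec:mainproof}

\subsection{Proof of Theorem~\ref{thm:upper}}

The algorithm may discover the full overlap only late in the stream. We handle
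this by working with the part of the overlap that is witnessed by
$\lceil\sqrt k\rceil$ candidates on each side.

\begin{proof}[of Theorem~\ref{thm:upper}]
If $\omega\le2^{-k}$, then $\pi\ge2^{-k}>\what/(k+1)^4$. Nobody is endorsed,
and $A=P$.

In general, the complement of $\cG$ contributes at most $\gamma\OPT/k$ to the
expected regret. We bound the contribution of $\cG$. For $z\ge0$, put
$N_z=\{i:v_i>z\}$ and
\begin{align*}
r_z&=|O\cap N_z|-|A\cap N_z|,\\
\mu_z&=|O\cap N_z|-|P\cap N_z|=\min\{|P\setminus N_z|,|N_z\setminus P|\}.
\end{align*}
The regret equals $\int_0^\infty r_z\,dz$. On $\cG$, Lemma~\ref{lem:safe}
gives
\begin{equation}\label{eq:level}
r_z\le\min\{\mu_z,\ |\Abar\setminus O|\}.
\end{equation}

\paragraph{Levels $z\ge2y$.}
Some insider has value at most $y$. If $\gamma\le1/2$, no outsider can have
value above $2y$, so $\mu_z=0$ at these levels. If $\gamma>1/2$, use
$N_{2y}\subseteq O$ and Lemma~\ref{lem:large} to bound their contribution by
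\[
\sum_{i\in N_{2y}}v_i\,\Prob(i\notin\Abar)=O(k^{-1/2})\OPT.
\]
In both cases the contribution is $O(\gamma/\sqrt k)\OPT$.

\paragraph{Levels $z<2y$ with few exchanges.}
For an integer $s\ge1$, let $F_s=\{z\in[0,2y):\mu_z\ge s\}$, and suppose that
$F_s\ne\varnothing$. Let $w_s$ be the $s$th smallest insider value and $u_s$
the $s$th largest outsider value. Then $F_s=[w_s,h)$ with
$h=\min\{u_s,2y\}$, and $\delta_s=1-w_s/u_s$ lies in $(0,\gamma]$.

We have $|F_s|\le\delta_sh$ and $h\le4\OPT/k$. Also $w_s\le\OPT/k$, because
$k-s+1$ insiders and $s$ outsiders have value at least $w_s$. Using
$h=w_s+|F_s|$ for the second bound, we obtain
\begin{equation}\label{eq:length}
|F_s|\le4\delta_s\frac{\OPT}k,\qquad
|F_s|\le\delta_s(1+4\delta_s)\frac{\OPT}k.
\end{equation}
Now fix $s=\lceil\sqrt k\rceil$. By~\eqref{eq:level}, levels in
$[0,2y)\setminus F_1$ contribute nothing. On $F_1\setminus F_s$ we have
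$r_z\le\sqrt k$, so these levels contribute at most $4\gamma\OPT/\sqrt k$.

\paragraph{Levels $z<2y$ with many exchanges.}
It remains to treat $F_s$, which we may assume is nonempty. Then $m\ge s$.
Write $\delta=\delta_s$. Let $T$ be the first time by which one of the $s$
worst insiders and one of the $s$ best outsiders have both arrived. Then
$\E[T]\le2/(s+1)$, and $\what\ge\delta$ from time $T$ onward.

Apply Lemma~\ref{lem:window} with $S=P\setminus O$ and $D=1+Z+\Delta(P)$. By
Lemma~\ref{lem:queue}(a), every member of $O\cap B$ arriving in $J\cap[T,1]$
is endorsed. Lemma~\ref{lem:queue}(b) gives
$|\Abar\setminus O|\le m(1-|J|)+kT+2Z$. Put
$\varphi=\Phi(\ln(1/\delta)/k)$. By~\eqref{eq:window} and
Lemma~\ref{lem:promising},
\[
\E|\Abar\setminus O|\le(1+\zeta)k\varphi+O_\zeta(\sqrt k).
\]
By~\eqref{eq:level} and~\eqref{eq:length}, the contribution of $F_s$ is at
most
\[
\left((1+\zeta)(\delta\varphi+4\delta^2\varphi)
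+O_\zeta(\gamma/\sqrt k)\right)\OPT.
\]
Finally, Lemma~\ref{lem:phi}(b) and the inequality $x\ln(1/x)\le1/e$ give
\begin{align*}
\delta\varphi&\le\delta\,\Phi(\lambda/k)+\frac{e\delta\ln(\gamma/\delta)}k
\le\gamma\,\Phi(\lambda/k)+\frac\gamma k,\\
\delta^2\varphi&\le\frac{e\delta^2\ln(1/\delta)}k\le\frac\gamma k.
\end{align*}
Summing all contributions proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[of Theorem~\ref{thm:main}]
Put $\gamma=2\eta/(1+\eta)$, $\lambda=\ln(1/\gamma)$, and $L=L(k,\eta)$. Then
$\eta\le\gamma\le2\eta$ and $0\le\ln(1/\eta)-\lambda\le\ln2$. Every instance
with cutoff error at most $\eta$ has overlap at most $\gamma$.
Theorem~\ref{thm:upper} therefore gives
$L/\gamma=O(\Phi(\lambda/k)+k^{-1/2})$.

Conversely, \eqref{eq:lowersqrt} gives $k^{-1/2}=O(L/\gamma)$. Since
$\ln^2(k+1)/k=O(k^{-1/2})$, inequality~\eqref{eq:lowerphi} with $\zeta=1/2$
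then gives $\Phi(\lambda/k)=O(L/\gamma)$. As
$\Phi(\rho)=\Theta(\min\{1,\rho\})$, this proves~\eqref{eq:order}.

Now let $\ln(1/\eta)/\sqrt k\to\infty$. Then $\gamma=(2+o(1))\eta$, and
Lemma~\ref{lem:phi}(b) gives
$\Phi(\lambda/k)=(1+o(1))\Phi(\ln(1/\eta)/k)$. By passing to subsequences, it
suffices to treat $k\to\infty$ and constant $k$.

If $k\to\infty$, then $\sqrt k\,\Phi(\lambda/k)\to\infty$. For each fixed
$\zeta$, the additive terms in Theorem~\ref{thm:upper}
and~\eqref{eq:lowerphi} are negligible. Letting $\zeta\to0$
proves~\eqref{eq:sharp}.

If $k$ is constant, then eventually $\gamma\le2^{-k}$. From then on
$\Phi(\lambda/k)=1$, and Algorithm~\ref{alg:borrow} selects $P$ and has loss
at most $\gamma$. Inequality~\eqref{eq:lowertiny} gives
$L\ge(1-o(1))\gamma$, which again proves~\eqref{eq:sharp}.
\end{proof}

We do not determine the leading constant when $\ln(1/\eta)=O(\sqrt k)$, and
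we have not optimized the constants $c$ and $C_\zeta$.

\section{Related work}\label{sec:related}

\paragraph{Selection without predictions.}
Kleinberg~\cite{kleinberg2005} gave an algorithm with loss $O(k^{-1/2})$ and
stated the matching lower bound. Mahdian et al.~\cite{mahdian2026} give an
explicit proof of an $\Omega(\sqrt k)$ regret bound. Arlotto and
Gurvich~\cite{arlotto2019} analyze Kleinberg's example for independent values,
and our proof of~\eqref{eq:lowersqrt} follows that construction. Our notion of
a promising candidate is a variant of the rule of Kesselheim et
al.~\cite{kesselheim2014}, which solves a scaled offline problem at each
arrival. We use the number of insiders seen as the scaled capacity.

\paragraph{Switching algorithms and cutoff error.}
The prediction model and the first error measure based on the predicted
boundary are due to Fujii and Yoshida~\cite{fujii2024}. The cutoff error is
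due to Yuan et al.~\cite{yuan2026}, whose bound is the best earlier guarantee
for it that we know of. Beyhaghi, He, and Musco~\cite{beyhaghi2026} extend
switching to matroids, fractional knapsack, and matching. These algorithms
follow the predicted solution while errors are small, with guarantee
$(1-\eps)/(1+\eps)$. Algorithm~\ref{alg:borrow} gains by making exchanges in
that range as well.

\paragraph{Exchanges with future candidates.}
The closest algorithmic idea is the pegging technique of Balkanski, Ma, and
Maggiori~\cite{balkanski2024}. It departs from the predicted solution by
designating particular future candidates, using their individual predictions
and the largest error observed so far. For $k$ selections, it combines
fairness guarantees with regret at most $4k$ times the largest additive error.
We also trade against future candidates and track the observed error. Under
the cutoff error, however, individual predictions do not identify an insider
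who can be replaced cheaply. Our algorithm infers the existence of such
insiders from the random order.

\paragraph{Lower bounds for a single choice.}
Fujii and Yoshida~\cite{fujii2024} and Choo and Ling~\cite{choo2024} bound the
robustness of consistent single-choice algorithms. Chen and
Tang~\cite{chen2026} determine the optimum, about $0.306$. These arguments use
the fact that a consistent algorithm must follow the prediction while the
history is compatible with its being correct. Lemma~\ref{lem:deviation} is a
quantitative relative of this idea. It binds the algorithm to the shortlist
even after many errors have been seen, for as long as it remains plausible that
no exchange partner is left.

\section*{AI Disclosure}
This manuscript, including its proofs, was produced by an AI system.

\end{document}
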